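\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amssymb,latexsym}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \ \ $\Box$\medskip}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Sharp integrability of saddle points in zero-sum linear quadratic
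stochastic integral games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the $L^p$ solvability of the coupled forward-backward stochastic
Volterra integral equation of a uniformly convex-concave linear quadratic game
with bounded random coefficients. The equation is well posed exactly for $p$ in
an open interval around $2$. Suppose that the control weight is boundedly
invertible, the value operator lies between $a$ and $b$, and the net influence
of the players on the diffusion lies between $c\le0$ and $d\ge0$, with $1+ad>0$
and $1+bc>0$. Then the interval contains every $p$ with
\[
\Big(1-\frac2p\Big)^2<\frac{(1+ad)(1+bc)}{(1+ac)(1+bd)},
\]
in any dimension and on any finite horizon. This range is optimal. At its upper
end the saddle point can have an infinite moment, and below its lower end
uniqueness can fail, even if only the terminal weight is random. For
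differential games with a scalar state we prove a second bound, which depends
only on the numerical range of the $L^2$ operator of the game and is attained
for discs and for intervals. No such bound holds for scalar integral games.

\par\textit{Keywords:} Stochastic integral games, saddle points, coupled
forward-backward stochastic Volterra integral equations, $L^p$ solutions,
martingale transforms, Beltrami equation
\end{abstract}

\section{Introduction}

Quadratic games for deterministic Volterra equations go back to You \cite{You}.
The stochastic linear quadratic (LQ for short) integral game was formulated by
Wang and Shi \cite{WS}, following the Hilbert space method of Mou and Yong
\cite{MY} and of Chen and Yong \cite{CY}. Their model has random coefficients,
controls in the diffusion, and a terminal cost $GX^2(T)$. They showed that the
open-loop saddle points of a convex-concave game are the solutions of a coupled
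forward-backward stochastic Volterra integral equation (FBSVIE for short). They
left the general solvability of that equation open and named the terminal term
as a main obstacle. Since then a feedback theory has been built for Volterra
control problems with deterministic coefficients \cite{HW,WYZ}. For differential
systems we refer to \cite{Sun} and, with random coefficients, to
\cite{SXY,ZX,TLX}. These works are set in spaces of square integrable controls.

In this paper we ask in which $L^p$ spaces the FBSVIE of the game is well posed,
and hence how many moments the saddle point has. If the cost is uniformly
convex-concave, the case $p=2$ follows from the Lax--Milgram lemma. The forward
and backward equations, taken separately, are well posed for every $1<p<\infty$,
and one might expect the same of the coupled system. This is false. A random
terminal weight and a controlled diffusion together form a martingale version of
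the Beltrami equation, and bounded data can produce a saddle point with a power
tail.

We now describe the results. They concern uniformly convex-concave games whose
coefficients satisfy the boundedness assumption (H1) below. Every such game has
a critical exponent $\bar p>2$, and its FBSVIE is well posed in $L^p$ exactly
when $p$ lies strictly between $\bar p$ and the conjugate exponent (Theorem
\ref{th:open}). Assume further that the control weight $R$ has a bounded
inverse. Let the value of the game from every initial time lie between $a$ and
$b$ times the squared norm of the free term. Let
$c\le\mathbf U_2R^{-1}\mathbf U_2^*\le d$, where $\mathbf U_2$ is the
coefficient of the control in the diffusion and $c\le0\le d$. Our main result is
that, if $1+ad>0$ and $1+bc>0$, then
\begin{equation}\label{kappa}
\bar p\ \ge\ p_\kappa:=\frac{2\sqrt\kappa}{\sqrt\kappa-1},\qquad
\kappa:=\frac{(1+ac)(1+bd)}{(1+ad)(1+bc)} .
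\end{equation}
The horizon, the dimensions and all other coefficients enter only through $a$
and $b$, which are $L^2$ quantities. Whenever $a<b$ and $c<d$, equality holds
for a scalar game whose only random coefficient is a two-valued $G$. If instead
one of the two positivity conditions fails, these bounds guarantee no exponent
above $2$. See Theorems \ref{th:main} and \ref{th:sharp}. In particular, any
prescribed moment of order $p>2$ can be infinite for a standard LQ control
problem with $R=1$ and $Q,G\ge0$.

One may also ask whether the $L^2$ operator $\Theta$ of the game controls
$\bar p$ by itself. Here differential and integral games behave differently. Let
$\cJ=\mathrm{diag}(I,-I)$. For a differential game with a scalar state we bound
$\bar p$ from below in terms of the numerical range of $\cJ\Theta$ alone
(Theorem \ref{th:scalar}). For instance, $\|\Theta-\cJ\|\le k<1$ implies
$\bar p\ge1+1/k$, and this is sharp. For a scalar integral game,
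$\|\Theta-\cJ\|$ and $\bar p-2$ can both be arbitrarily small (Theorem
\ref{th:memory}).

The closest earlier results concern forward-backward stochastic differential
equations (FBSDEs for short). Their $L^p$ estimates are known when the diffusion
coefficient does not depend on $Z$ \cite{De}, or depends on it with a
sufficiently small Lipschitz constant \cite{LW,Y20}. Yong \cite{Y20} asked when
an $L^2$ solution is an $L^p$ solution; see also \cite{MeY}. The
self-improvement of reverse H\"older inequalities for stochastic exponentials is
classical \cite{Ka}, and Delbaen and Tang \cite{DT} study critical exponents for
forward and for backward equations with BMO coefficients. We know of no sharp
range for coupled systems, even in the differential case. As a by-product, we
identify the optimal smallness condition in the short-time $L^p$ theory of
nonlinear FBSDEs for $p>2$ (Proposition \ref{pr:fbsde}).

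Several of our ideas come from planar elliptic equations. The exponent
\eqref{kappa} has the form found by Astala \cite{As} and by Leonetti and Nesi
\cite{LN}; see also \cite{AIS}. The role of the Beurling transform is taken by a
martingale transform, an analogy exploited in \cite{BW}, and the sharp constant
is Burkholder's \cite{Bu}. Our extremal games adapt Burkholder's zigzag
martingales and the staircase laminates of \cite{Fa,AFS}. The use of a
holomorphic family and Harnack's inequality in Section 5 is Astala's, in the
form given in \cite{AIPS}. The steps particular to games are the reduction of
the full Volterra system to its Beltrami part by Schur complements in time, the
construction of a holomorphic logarithm for complex saddle flows, and the
counterexample with memory.

Section 2 formulates the problem and recalls two tools. Section 3 extends the
operators of the game to $L^p$ and defines the critical exponent. Section 4
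proves \eqref{kappa} and its optimality. Section 5 treats scalar differential
games, the effect of memory, and nonlinear FBSDEs.

\section{Problem formulation and preliminaries}

Let $W$ be a scalar Brownian motion on $(\Omega,\cF,\PP)$, with augmented
natural filtration $(\cF_t)_{0\le t\le T}$. We write $E_\tau$ for conditional
expectation given $\cF_\tau$. The state $X$ takes values in $\RR^n$ and solves
\begin{eqnarray}\label{state}
X(t)&=&\varphi(t)+\int_0^t[A_1(t,s)X(s)+U_1(t,s)u(s)]ds\nonumber\\
&&+\int_0^t[A_2(t,s)X(s)+U_2(t,s)u(s)]dW(s),
\end{eqnarray}
where $u=(u_1,u_2)\in\RR^{m_1}\times\RR^{m_2}=\RR^m$. Player 1 chooses $u_1$ to
minimize, and Player 2 chooses $u_2$ to maximize,
\begin{equation}\label{cost}
J(\varphi;u)=E\int_0^T[QX\cdot X+2SX\cdot u+Ru\cdot u]dt+E[GX(T)\cdot X(T)].
\end{equation}
A control $\widehat u$ is an open-loop saddle point if
$J(\varphi;\widehat u_1,u_2)\le J(\varphi;\widehat u)\le
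J(\varphi;u_1,\widehat u_2)$ for all square integrable progressive $u_1,u_2$. We
allow $m_2=0$, which gives a control problem. We put
$\cJ=\mathrm{diag}(I_{m_1},-I_{m_2})$.

\medskip
(H1) The processes $Q,S,R$ are bounded and progressive, $G$ is bounded and
$\cF_T$-measurable, and $Q,R,G$ are symmetric. Each kernel
$F\in\{A_1,A_2,U_1,U_2\}$ is jointly measurable for the Borel $\sigma$-field in
$t$ and the progressive $\sigma$-field in $(s,\omega)$, and vanishes for $t<s$.
The process $F(T,\cdot)$ is bounded, and
\[
\int_I|F(t,s)|^2dt\le\rho(|I|)^2
\]
for all $s$, $\omega$ and intervals $I\subset[0,T]$. Here $\rho$ is a finite
nondecreasing deterministic function with $\rho(0+)=0$.
\medskip

We may assume $\rho(h)\ge\sqrt h$. Bounded kernels satisfy (H1). If $G=0$, the
values $F(T,\cdot)$ play no role and can be set to zero, so the fractional
kernels $(t-s)^{\alpha-1}$ with $\alpha>1/2$ are then also covered.

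Let $H=L^2(0,T;\RR^n)\oplus\RR^n$. A function on $[0,T]$ is regarded as an
element of $H$ whose second component is its value at $T$. Let $\pi_t$ be the
orthogonal projection onto $H_t=L^2(t,T;\RR^n)\oplus\RR^n$. For a kernel $F$,
the bold letter $\mathbf F(s)$ denotes the operator $v\mapsto F(\cdot,s)v$ with
values in $H$. These operators are uniformly bounded.

For $1<p<\infty$ put $p'=p/(p-1)$ and $p^*=\max(p,p')$. Let $\cH^p$ be the space
of progressive processes with
\[
\|u\|_p^p=E\Big(\int_0^T|u(t)|^2dt\Big)^{p/2}<\infty .
\]
Let $\cX^p$ be the subspace of $L^p(\cF_T;H)$ whose first component is
progressive. The norm of $L^p(\cF_T;H)$ is also written $\|\cdot\|_p$, and
$\ip\cdot\cdot$ denotes the $L^2$ pairing on each of these spaces. By martingale
representation and the Burkholder--Davis--Gundy (BDG) inequalities, the It\^o
integral maps $\cH^p$ isomorphically onto the mean-zero elements of
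$L^p(\cF_T)$. Hence the duals of $\cH^p$ and $\cX^p$ are $\cH^{p'}$ and
$\cX^{p'}$. The letter $C$ denotes a constant that may change from line to line.

We use the following two published results.

\begin{proposition}[Burkholder \cite{Bu}; continuous time \cite{BW,Wa}]
\label{pr:burk}
Let $Y=y+\int_0^TZdW$ and $Y'=y'+\int_0^TZ'dW$ take values in separable Hilbert
spaces, with $y,y'$ deterministic and $Z\in\cH^p$, $1<p<\infty$. If
$|y'|\le|y|$ and $|Z'|\le|Z|$, then $\|Y'\|_p\le(p^*-1)\|Y\|_p$.
\end{proposition}

\begin{proposition}[\v Sne\u\i berg \cite{Sn}]\label{pr:sn}
If a linear operator is bounded on $L^p(\Omega;\mathbb C^m)$ for all
$1<p<\infty$, then the set of such $p$ for which it is invertible is open.
\end{proposition}

\section{Stochastic LQ integral games in $L^p$ spaces}

Define
\[
\cA X=\int_0^T\mathbf A_1(s)X(s)ds+\int_0^T\mathbf A_2(s)X(s)dW(s),
\]
and define $\cU u$ in the same way from $\mathbf U_1,\mathbf U_2$. Equation
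\eqref{state} becomes $X=\varphi+\cA X+\cU u$.

\begin{lemma}\label{le:state}
Let (H1) hold and $1<p<\infty$. Then $\cA:\cX^p\to\cX^p$ and
$\cU:\cH^p\to\cX^p$ are bounded. For every interval $I\subset(0,T)$,
\begin{equation}\label{small}
\|1_I\cA X\|_p\le C\rho(|I|)\|X\|_p,\qquad
\|1_I\,\cU u\|_p\le C\rho(|I|)\|u\|_p .
\end{equation}
Moreover $I-\cA$ is invertible on $\cX^p$.
\end{lemma}

\begin{proof}
The operators $1_I\mathbf F(s)$ have norm at most $\rho(|I|)$. The bounds
therefore follow from the Cauchy--Schwarz inequality and the BDG inequality in
$H$. Decompose $\cX^p$ according to a partition of $(0,T)$ into short intervals,
followed by the terminal component. Then $\cA$ is block lower triangular. Its
last diagonal block is zero, and the others have norm less than one by
\eqref{small}.
\end{proof}

Let $\cQ$ act as $Q(t)$ on the first component of $H$ and as $G$ on the second.
Put $(\cS X)(t)=S(t)X(t)$ and $\cT=(I-\cA)^{-1}\cU$. Then
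\[
J(\varphi;u)=\ip{\Theta u}u+2\ip{\Theta_1\varphi}u+J(\varphi;0),
\]
where
\[
\Theta=R+\cS\cT+\cT^*\cS^*+\cT^*\cQ\cT,\qquad
\Theta_1=(\cS+\cT^*\cQ)(I-\cA)^{-1}.
\]
By Lemma \ref{le:state} and duality, $\Theta:\cH^p\to\cH^p$ and
$\Theta_1:\cX^p\to\cH^p$ are bounded for all $1<p<\infty$. The adjoint of
$\Theta$ on $\cH^p$ is $\Theta$ on $\cH^{p'}$.

For $Y\in\cX^p$ write $Y(t)=EY(t)+\int_0^tZ(t,s)dW(s)$. This is the relation
that defines M-solutions \cite{Y08}. The It\^o isometry gives
\begin{eqnarray*}
(\cU^*Y)(t)&=&E_t\int_t^T[U_1(s,t)^\top Y(s)+U_2(s,t)^\top Z(s,t)]ds\\
&&+U_1(T,t)^\top E_tY(T)+U_2(T,t)^\top Z(T,t).
\end{eqnarray*}
The same formula with $A_1,A_2$ gives the first component of $\cA^*Y$, and its
terminal component is zero. The FBSVIE of the game is
\begin{equation}\label{fbsvie}
\left\{\begin{array}{l}
X=\varphi+\cA X+\cU u,\\
Y=\cQ X+\cS^*u+\cA^*Y,\\
Ru+\cS X+\cU^*Y=f .
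\end{array}\right.
\end{equation}
The second line includes $Y(T)=GX(T)$. For $f=0$ and $u=-R^{-1}\lambda$, this is
system (32) of \cite{WS}.

\begin{definition}
System \eqref{fbsvie} is well posed in $L^p$ if it has a unique solution
$(X,Y,u)\in\cX^p\times\cX^p\times\cH^p$ for each
$(\varphi,f)\in\cX^p\times\cH^p$.
\end{definition}

The first two lines of \eqref{fbsvie} determine $X$ and $Y$ from $(\varphi,u)$,
and the third then reads $\Theta u+\Theta_1\varphi=f$. So well-posedness in
$L^p$ is equivalent to invertibility of $\Theta$ on $\cH^p$. It implies
\[
\|X\|_p+\|Y\|_p+\|u\|_p\le C(\|\varphi\|_p+\|f\|_p).
\]
We impose the uniform version of the convexity-concavity condition of \cite{WS}.

\medskip
(H2) There is $\delta>0$ such that $J(0;u_1,0)\ge\delta\|u_1\|_2^2$ and
$J(0;0,u_2)\le-\delta\|u_2\|_2^2$ for all $u\in\cH^2$.
\medskip

The cross terms cancel in $\ip{\cJ\Theta u}u$, so (H2) says that
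\begin{equation}\label{accretive}
\ip{\cJ\Theta u}u\ge\delta\|u\|_2^2 .
\end{equation}
Hence $\Theta$ is invertible on $\cH^2$. For $\varphi\in\cX^2$ the unique saddle
point is the stationary point $\widehat u=-\Theta^{-1}\Theta_1\varphi$.

\begin{theorem}\label{th:open}
Let (H1) and (H2) hold. There is $\bar p\in(2,\infty]$ such that, for
$1<p<\infty$, system \eqref{fbsvie} is well posed in $L^p$ if and only if
$p^*<\bar p$.
\end{theorem}

\begin{proof}
Transport $\Theta$ by the It\^o integral to the mean-zero random variables,
extend it by the identity on constants, and complexify. This gives an operator
bounded on every $L^p(\cF_T;\mathbb C^m)$, $1<p<\infty$. The set of $p$ for
which it is invertible contains $2$, is invariant under $p\mapsto p'$, and is
open by Proposition \ref{pr:sn}. If it contains $p>2$, the inverse on $L^p$ is
the restriction of the inverse on $L^2$. By the Riesz--Thorin theorem the set
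then contains $[2,p]$.
\end{proof}

We call $\bar p$ the critical exponent of the game.

\section{The critical exponent via martingale transforms}

For a stopping time $\tau\le T$, let $\cH^p_\tau$ consist of the controls that
vanish on $[0,\tau]$. Let $\Theta^\tau$ be the compression of $\Theta$ to this
space. By \eqref{accretive} it is invertible on $\cH^2_\tau$, with inverse of
norm at most $1/\delta$. Consider controls and free terms that vanish before
$\tau$, and let $B\in\cF_\tau$. Multiplication by $1_B$ commutes with the
solution map of \eqref{state}, and it can be moved from one argument to the
other in the bilinear form of $J$. We refer to this property as locality.

For $t\in[0,T]$ and $x\in L^2(\cF_t;H_t)$, the game with free term $x$ and
controls in $\cH^2_t$ has a unique saddle point, which is linear in $x$. Its
value is $\ip{P(t)x}x$ for a self-adjoint operator $P(t)$ on $L^2(\cF_t;H_t)$.
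We call $P(t)$ the value operator. It is bounded uniformly in $t$, and $P(T)=G$.
The saddle point inequalities give
\begin{equation}\label{sandwich}
\inf_{u_1}J(x;u_1,0)\le\ip{P(t)x}x\le\sup_{u_2}J(x;0,u_2),
\end{equation}
where the controls vanish on $[0,t]$.

\medskip
(H3) The matrix $R$ has a bounded inverse, and there are constants $a\le b$ and
$c\le0\le d$ such that, for all $s,t\in[0,T]$,
\[
aI\le P(t)\le bI,\qquad
cI\le N(s):=\mathbf U_2(s)R(s)^{-1}\mathbf U_2(s)^*\le dI .
\]

Under (H1) and (H2), such constants exist whenever $R^{-1}$ is bounded. The
relevant restriction is
\begin{equation}\label{pos}
1+ad>0,\qquad 1+bc>0 .
\end{equation}
Since $ac\ge bc$ and $bd\ge ad$, this says that $1+xy>0$ on
$[a,b]\times[c,d]$. The numerator of $\kappa$ in \eqref{kappa} exceeds its
denominator by $(b-a)(d-c)$, so $\kappa\ge1$. We set $p_1=\infty$.

We need two lemmas.

\begin{lemma}\label{le:local}
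Let (H1)--(H3) hold, and let $g$ be a continuous real function on $[a,b]$. Then
$|g(P(t))x|\le(\max|g|)\,|x|$ almost surely, for each $x\in L^2(\cF_t;H_t)$.
\end{lemma}

\begin{proof}
Let $B\in\cF_t$. By locality, if $u$ is the saddle point for $x$, then $1_Bu$ is
the saddle point for $1_Bx$. It follows that $P(t)$, and hence $g(P(t))$,
commutes with $1_B$. Therefore
$E[1_B|g(P(t))x|^2]\le(\max|g|)^2E[1_B|x|^2]$ for every $B\in\cF_t$.
\end{proof}

\begin{lemma}\label{le:key}
Let (H1)--(H3) and \eqref{pos} hold, and let $2\le p<p_\kappa$. Fix
$0\le t_0<t_1\le T$. For controls supported in $(t_0,t_1]$ put
\[
\cI v=\int_{t_0}^{t_1}\pi_{t_1}\mathbf U_2(s)v(s)dW(s).
\]
Then $R+\cI^*P(t_1)\cI$ is invertible on the space of such controls in $\cH^p$.
The norm of the inverse is bounded independently of $t_0$ and $t_1$.
\end{lemma}

\begin{proof}
Write $P=P(t_1)$ and $\cN=\cI R^{-1}\cI^*$. Let $N_1=\pi_{t_1}N\pi_{t_1}$ on
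$(t_0,t_1]$ and $N_1=0$ elsewhere, so that $cI\le N_1\le dI$. If
$Y=EY+\int_0^{t_1}ZdW$ belongs to $L^p(\cF_{t_1};H_{t_1})$, then
$\cN Y=\int_0^{t_1}N_1ZdW$. Thus, for $g$ continuous on $[c,d]$,
\[
g(\cN)Y=g(0)EY+\int_0^{t_1}g(N_1)ZdW .
\]
Proposition \ref{pr:burk} gives
\begin{equation}\label{transform}
\|g(\cN)Y\|_p\le(p-1)(\max|g|)\|Y\|_p .
\end{equation}

Choose $\alpha\in[a,b]$ and $\gamma\in[c,d]$ such that
\[
\frac{b-\alpha}{1+\gamma b}=\frac{\alpha-a}{1+\gamma a}=:k_1,\qquad
\frac{d-\gamma}{1+\alpha d}=\frac{\gamma-c}{1+\alpha c}=:k_2 .
\]
To see that this is possible, note that the first equation defines a continuous
map $\gamma\mapsto\alpha$ from $[c,d]$ to $[a,b]$, and the second defines a
continuous map back. Their composition has a fixed point. The functions
\[
g_1(x)=\frac{x-\alpha}{1+\gamma x},\qquad g_2(y)=\frac{y-\gamma}{1+\alpha y}
\]
are increasing. They map $[a,b]$ onto $[-k_1,k_1]$ and $[c,d]$ onto
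$[-k_2,k_2]$, respectively. Expanding the right-hand side shows, without any
commutation, that
\begin{equation}\label{factor}
(1+\alpha\gamma)(I+P\cN)
=(I+\gamma P)\,[I+g_1(P)g_2(\cN)]\,(I+\alpha\cN).
\end{equation}
The same identity holds for numbers $x,y$ in place of $P,\cN$. Evaluate it at
the four corners of $[a,b]\times[c,d]$. With $k=k_1k_2$ we obtain $1-k>0$ and
$(1+k)^2/(1-k)^2=\kappa$. Hence $p_\kappa=1+1/k$.

By Lemma \ref{le:local} and \eqref{transform}, the norm of $g_1(P)g_2(\cN)$ on
$L^p$ is at most $(p-1)k<1$. The two outer factors in \eqref{factor} are
invertible on $L^p$ by the same two estimates. So $I+P\cN$ is invertible, with a
bound that depends only on $a,b,c,d,p$. Finally,
\[
(R+\cI^*P\cI)^{-1}=R^{-1}-R^{-1}\cI^*(I+P\cN)^{-1}P\cI R^{-1},
\]
and $\cI,\cI^*$ are bounded uniformly in $t_0,t_1$ by the BDG inequalities.
\end{proof}

The next two theorems are the main results.

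\begin{theorem}\label{th:main}
Let (H1)--(H3) and \eqref{pos} hold. Then $\bar p\ge p_\kappa$. That is, the
FBSVIE \eqref{fbsvie} is well posed in $L^p$ whenever
\[
\frac{2\sqrt\kappa}{\sqrt\kappa+1}<p<\frac{2\sqrt\kappa}{\sqrt\kappa-1}.
\]
In particular, if $2\le p<p_\kappa$ and $\varphi\in\cX^p$, the saddle point and
its state satisfy $\|\widehat u\|_p+\|\widehat X\|_p\le C\|\varphi\|_p$.
\end{theorem}

\begin{proof}
By duality we may assume $2\le p<p_\kappa$. We shall find $h_0>0$ with the
following property: if $\Theta^{t_1}$ is invertible on $\cH^p_{t_1}$ and
$0<h=t_1-t_0\le h_0$, then $\Theta^{t_0}$ is invertible on $\cH^p_{t_0}$. Since
$\cH^p_T=\{0\}$, finitely many steps then prove the theorem.

Write a control in $\cH^2_{t_0}$ as $v+w$, with $v$ supported in $(t_0,t_1]$ and
$w\in\cH^2_{t_1}$. Put
\[
X^v=(I-\pi_{t_1})\cT v,\qquad \Gamma v=\pi_{t_1}(\cA X^v+\cU v).
\]
The process $X^v$ is supported in $(t_0,t_1)$, and by causality
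$X^v=1_{(t_0,t_1)}(\cA X^v+\cU v)$. The variable $\Gamma v$ is
$\cF_{t_1}$-measurable. The state for $(0,v+w)$ is the sum of $X^v$ and the
state for $(\Gamma v,w)$, and the latter vanishes on $(0,t_1)$. Consequently
\[
J(0;v+w)=\ip{Rv}v+2\ip{\cS X^v}v+\ip{\cQ X^v}{X^v}+J(\Gamma v;w).
\]
Let $\Sigma$ be the Schur complement of the block $\Theta^{t_1}$ in
$\Theta^{t_0}$, taken in $\cH^2$. Its quadratic form is the stationary value of
the last expression with respect to $w$:
\begin{equation}\label{schur}
\ip{\Sigma v}v=\ip{Rv}v+2\ip{\cS X^v}v+\ip{\cQ X^v}{X^v}
+\ip{P(t_1)\Gamma v}{\Gamma v}.
\end{equation}

We have
$\Gamma v-\cI v=\pi_{t_1}\cA X^v+\int_{t_0}^{t_1}\pi_{t_1}\mathbf U_1v\,ds$. So
Lemma \ref{le:state} gives, for $q=p$ and for $q=p'$,
\[
\|X^v\|_q+\|\Gamma v-\cI v\|_q\le C\rho(h)\|v\|_q,
\]
with $C$ independent of $t_0,t_1$. Polarize \eqref{schur} and apply H\"older's
inequality and Lemma \ref{le:local}. For $v\in\cH^p$ and $v'\in\cH^2$, both
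supported in $(t_0,t_1]$, we get
\[
|\ip{(\Sigma-R-\cI^*P(t_1)\cI)v}{v'}|\le C\rho(h)\|v\|_p\|v'\|_{p'} .
\]
By Lemma \ref{le:key} and a Neumann series, $\Sigma$ is invertible in $\cH^p$
for $h\le h_0$, where $h_0$ does not depend on $t_1$.

By hypothesis $\Theta^{t_1}$ is invertible on $\cH^p_{t_1}$. Since $p\ge2$, its
inverse is the restriction of the inverse on $\cH^2_{t_1}$. So the Schur
complement taken in $\cH^p$ is the restriction of $\Sigma$. A block operator
with an invertible diagonal block and an invertible Schur complement is
invertible. This completes the induction step.
\end{proof}

In the following cases the hypotheses can be checked without solving the game.

\begin{corollary}\label{co}
Let (H1) hold.

(i) Suppose that (H2) holds, $R^{-1}$ is bounded and $N=0$, as happens when the
controls do not enter the diffusion. Then $\bar p=\infty$.

(ii) Suppose that $m_2=0$, $S=0$, $Q,G\ge0$, $R\ge\delta I$ with $\delta>0$, and
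$N\le dI$. Suppose also that $J(x;0)\le b\|x\|_2^2$ for all $t$ and all
$x\in L^2(\cF_t;H_t)$. Then $\bar p\ge p_\kappa$ with $\kappa=1+bd$.

(iii) Suppose that $A_1,A_2,U_1,S$ vanish, $R=\cJ$ and $aI\le Q,G\le bI$. Write
$\mathbf U_2u=\mathbf U_{21}u_1+\mathbf U_{22}u_2$, and suppose that
$\|\mathbf U_{21}\|^2\le d$, $\|\mathbf U_{22}\|^2\le-c$ and \eqref{pos} holds.
Then (H2) and (H3) hold with these constants, and $\bar p\ge p_\kappa$.
\end{corollary}

\begin{proof}
In (i) take $c=d=0$. In (ii) take $a=c=0$ and use \eqref{sandwich}. In (iii) we
have $N=\mathbf U_{21}\mathbf U_{21}^*-\mathbf U_{22}\mathbf U_{22}^*$. For
$x\in L^2(\cF_t;H_t)$ and $u\in\cH^2_t$, the It\^o isometry gives
\begin{eqnarray*}
J(x;u_1,0)&\ge&a\|x\|_2^2+\min(1,1+ad)\|u_1\|_2^2,\\
J(x;0,u_2)&\le&b\|x\|_2^2-\min(1,1+bc)\|u_2\|_2^2 .
\end{eqnarray*}
These inequalities imply (H2) and, by \eqref{sandwich}, (H3).
\end{proof}

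\begin{theorem}\label{th:sharp}
Let $T>0$, $a<b$, $c<d$ and $c\le0\le d$. If \eqref{pos} holds, there are two
games with $n=m_1=m_2=1$ that satisfy (H1)--(H3), whose only random coefficient
is $G\in\{a,b\}$, and which have the following properties.

(i) In the first game, for a bounded deterministic $\varphi$, the probability
$\PP(|\widehat X(T)|>r)$ is comparable to $r^{-p_\kappa}$ as $r\to\infty$. Thus
$\widehat u\notin\cH^{p_\kappa}$ and $\bar p=p_\kappa$.

(ii) In the second game, system \eqref{fbsvie} with $\varphi=0$ and $f=0$ has a
nonzero solution that belongs to $\cX^p\times\cX^p\times\cH^p$ for all
$1<p<p_\kappa'$.

If \eqref{pos} fails, the infimum of $\bar p$ over the games satisfying
(H1)--(H3) is $2$.
\end{theorem}

\begin{proof}
Assume \eqref{pos}. Divide $[0,T)$ into consecutive intervals
$I_0,I_0',I_1,I_1',\dots$ of positive length. Put $D=(\sqrt d,0)$ on each $I_j$
and $D=(0,\sqrt{-c})$ on each $I_j'$. Let $A_1,A_2,U_1,S$ vanish, and let
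$R=\cJ$ and $Q=a$. Let $U_2(T,s)=D(s)$, and $U_2(t,s)=0$ for $t<T$. Corollary
\ref{co}(iii) applies for every $G$ with values in $\{a,b\}$. Take
$\varphi(t)=0$ for $t<T$ and $\varphi(T)=x_0$. Then
\begin{equation}\label{model}
J(\varphi;u)=E\Big[\int_0^T(u_1^2-u_2^2)dt
+G\Big(x_0+\int_0^TDu\,dW\Big)^2\Big].
\end{equation}
Let $\nu=D\cJ D^\top$, which equals $d$ on $I_j$ and $c$ on $I_j'$. Suppose that
two $L^p$ martingales satisfy
\begin{equation}\label{beltrami}
y_t=y_0+\int_0^tZ\,dW,\qquad x_t=x_0-\int_0^t\nu Z\,dW,\qquad y_T=Gx_T .
\end{equation}
Then $u=-\cJ D^\top Z$ solves \eqref{fbsvie} in $L^p$ with $f=0$, $X(T)=x_T$ and
$Y(T)=y_T$.

Put $K=\sqrt\kappa>1$ and make the invertible change of variables
\[
\xi=x+c\,y,\qquad \eta=\frac{1+ac}{K(1+ad)}\,(x+d\,y).
\]
The first two relations in \eqref{beltrami} say that $\eta$ is constant on each
$I_j$ and $\xi$ is constant on each $I_j'$. The lines $y=bx$ and $y=ax$ become
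$\eta=K\xi$ and $\eta=\xi/K$.

Fix a sign $\sigma=\pm1$. Put $\theta=K/(K-\sigma)$ and choose an integer
$l_0>\theta$. We construct a discrete martingale $(\xi,\eta)$ that starts at
$(l_0,\sigma l_0)$. Unless it has stopped, it is at $(l,\sigma l)$ with
$l=l_0+j$ at the beginning of $I_j$, and it moves as follows.
\begin{itemize}
\item Over $I_j$ it moves to $(l+1,\sigma l)$ with probability $l/(l+\theta)$.
Otherwise it moves to $(\sigma l/K,\sigma l)$ and stops, and we set $G=b$.
\item Over $I_j'$ it moves on to $(l+1,\sigma(l+1))$ with probability
$1-\theta/(l+1)$. Otherwise it moves to $(l+1,(l+1)/K)$ and stops, and we set
$G=a$.
\end{itemize}
Each choice is made by comparing the increment of $W$ over the interval with a
fixed threshold. Both moves have mean zero, because $1-\sigma/K=1/\theta$.

Let $L$ be the largest $l$ for which the construction reaches $(l,\sigma l)$.
Then
\[
\PP(L\ge l)=\prod_{i=l_0}^{l-1}\frac i{i+\theta}\Big(1-\frac\theta{i+1}\Big).
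\]
The logarithm of the $i$th factor is $-2\theta/i+O(i^{-2})$, so this probability
is comparable to $l^{-2\theta}$. Here $2\theta=p_\kappa$ if $\sigma=1$, and
$2\theta=p_\kappa'$ if $\sigma=-1$. In both cases $EL<\infty$. Both coordinates
are bounded in absolute value by $L+1$, so the martingale is closed by its final
value. Conditioning that value on $\cF_t$ gives continuous martingales that
satisfy \eqref{beltrami}.

At the end $L\le\max(|\xi_T|,|\eta_T|)\le L+1$ and $y_T=Gx_T$, so $|x_T|$ is
comparable to $L$. By the BDG inequalities, $u\in\cH^p$ if and only if
$p<2\theta$. For $\sigma=1$ the control $u$ lies in $\cH^2$ and is therefore the
saddle point. Together with Theorem \ref{th:main} this proves (i). For
$\sigma=-1$ we have $u\notin\cH^2$. Subtracting the $L^2$ solution with the same
$\varphi$ proves (ii).

If \eqref{pos} fails, replace $(c,d)$ by $(rc,rd)$. Let $r$ increase to the
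first value $r_0\le1$ at which \eqref{pos} fails. The denominator of $\kappa$
tends to zero. Its numerator has a positive limit, because $a<b$. So the games
in (i), which satisfy (H3) with the original constants as well, have
$\bar p\to2$.
\end{proof}

\begin{remark}\label{re:diff}
Functional \eqref{model} is also the cost of the differential game $dX=Du\,dW$,
$X(0)=x_0$, with $Q=0$. For $a=c=0$ and $d=1$, Player 2 has no effect on the
state, and we obtain a standard LQ control problem with $\kappa=1+b$. Given
$p>2$, its optimal terminal state is not in $L^p$ once $b$ is large.
\end{remark}

\section{The critical exponent and the $L^2$ operator}

\subsection{A bound for scalar differential games}

In this subsection $n=1$, and the kernels do not depend on $t$ for $t\ge s$.
Thus
\[
dX=(A_1X+U_1u)dt+(A_2X+U_2u)dW
\]
with bounded random coefficients. The matrix $R$ may be singular. We complexify
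all spaces. By \eqref{accretive}, the numerical range of $\cJ\Theta$ on $\cH^2$
is a bounded subset of $\{\mathrm{Re}\,z\ge\delta\}$.

Let $\cW\subset\mathbb C\setminus\{0\}$ be any compact convex set, not a single
point, that contains this numerical range. Let $\Psi$ map the unit disc
conformally onto the complement of $\cW$ in the Riemann sphere, with
$\Psi(0)=\infty$. Put
\[
\lambda_0=\Psi^{-1}(0),\qquad k(\cW)=|\lambda_0|\in(0,1).
\]
The disc $\{|z-1|\le k\}$ has $k(\cW)=k$. The interval $[1,\kappa]$ has
$k(\cW)=(\sqrt\kappa-1)/(\sqrt\kappa+1)$, by the Joukowski map.

\begin{theorem}\label{th:scalar}
For a differential game with a scalar state that satisfies (H1) and (H2),
\[
\bar p\ge1+\frac1{k(\cW)} .
\]
For each disc $\{|z-1|\le k\}$ with $0<k<1$, and each interval $[1,\kappa]$ with
$\kappa>1$, there is such a game for which equality holds.
\end{theorem}

\begin{proof}
Write $k=k(\cW)$ and fix $r\in(k,1)$. The constants below are independent of the
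stopping times and of $\lambda$ with $|\lambda|\le r$.

\emph{Step 1: a holomorphic family.} The function
$\psi(\lambda)=\lambda\Psi(\lambda)$ is holomorphic on the unit disc, and
$\psi(0)\ne0$. Let $\tau\le T$ be a stopping time, $\xi\in L^2(\cF_\tau)$ and
$\varphi=\xi1_{[\tau,T]}$. Consider the equation
\begin{equation}\label{family}
(\lambda\Theta^\tau-\psi(\lambda)\cJ)u
+\lambda1_{(\tau,T]}\Theta_1\varphi=0,\qquad u\in\cH^2_\tau .
\end{equation}
The numerical range of $\cJ\Theta^\tau$ lies in $\cW$. So the operator in
\eqref{family} is invertible, with inverse of norm at most
$1/\mathrm{dist}(\psi(\lambda),\lambda\cW)$. This distance is continuous and
positive on the unit disc. Hence $u$ and its state $X$ are holomorphic in
$\lambda$. At $\lambda=0$ we have $u=0$, and at $\lambda=\lambda_0$ we obtain
the saddle point from $(\tau,\xi)$.

Let $\sigma\in[\tau,T]$ be a stopping time. Testing \eqref{family} against
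$\cH^2_\sigma$ shows that the restriction of $(X,u)$ to $[\sigma,T]$ is the
solution from $(\sigma,X(\sigma))$. By locality and the standard SDE estimate,
\begin{equation}\label{cond}
E_\sigma\Big[\sup_{[\sigma,T]}|X|^2+\int_\sigma^T|u|^2dt\Big]
\le C_0|X(\sigma)|^2 .
\end{equation}
Locality also shows that the solution from $(\tau,\xi)$ is $\xi$ times the
solution from $(\tau,1)$. We denote the latter by $(X^\lambda,u^\lambda)$.

\emph{Step 2: the state does not vanish.} Fix $\lambda$ and omit it from the
notation. For $0<h\le1$ put $\sigma_0=\tau$ and
\[
\sigma_{j+1}=\inf\{t\ge\sigma_j:|X(t)|\le|X(\sigma_j)|/2\}
\wedge(\sigma_j+h)\wedge T .
\]
By continuity $X$ has no zero on $[\tau,\sigma_j]$. Let
$B_j=\{|X(\sigma_{j+1})|>|X(\sigma_j)|/2\}$. Take conditional expectations in
the state equation and use \eqref{cond}. This gives
\begin{eqnarray*}
|X(\sigma_j)|&\le&E_{\sigma_j}|X(\sigma_{j+1})|+C\sqrt h\,|X(\sigma_j)|\\
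&\le&\Big(\frac12+\sqrt{C_0\PP(B_j|\cF_{\sigma_j})}+C\sqrt h\Big)|X(\sigma_j)| .
\end{eqnarray*}
Choose $h$ with $C\sqrt h\le1/4$. Then $\PP(B_j|\cF_{\sigma_j})\ge1/(16C_0)$. On
$B_j$ we have $\sigma_{j+1}=(\sigma_j+h)\wedge T$, so at most $T/h+1$ of the
events $B_j\cap\{\sigma_j<T\}$ occur. Therefore
$\sum_j\PP(\sigma_j<T)\le16C_0(T/h+1)$. In particular $\sigma_j=T$ eventually,
and $X$ has no zero on $[\tau,T]$. By \eqref{cond} again,
\begin{equation}\label{gain}
E\int_\tau^T|u/X|^2dt\le4C_0\sum_j\PP(\sigma_j<T)\le C .
\end{equation}

\emph{Step 3: a holomorphic logarithm.} Sum the Taylor series of $u^\lambda$ and
$X^\lambda$ pointwise. This gives versions that are holomorphic in $\lambda$ for
almost every $(t,\omega)$ with $t>\tau$. Since $X^0>0$, the quotient
$v^\lambda=u^\lambda/X^\lambda$ is meromorphic. By \eqref{gain} and Fubini's
theorem, it is square integrable for area measure on $\{|\lambda|<r\}$, for
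almost every $(t,\omega)$. So it has no poles. Cauchy's formula and \eqref{gain}
now show that $\lambda\mapsto v^\lambda$ is holomorphic with values in
$\cH^2_\tau$.

For a stopping time $\sigma\in[\tau,T]$, It\^o's formula gives
$X^\lambda(\sigma)=e^{\ell(\lambda)}$, where
\[
\ell(\lambda)=\int_\tau^\sigma(A_2+U_2v^\lambda)dW
+\int_\tau^\sigma\Big[A_1+U_1v^\lambda-\frac12(A_2+U_2v^\lambda)^2\Big]dt .
\]
The map $\ell$ is holomorphic from $\{|\lambda|<r\}$ to $L^1(\Omega)$.

\emph{Step 4: Harnack's inequality.} Let $\widetilde E$ be expectation
conditioned on an arbitrary event of $\cF_\tau$ of positive probability. Put
$g(\lambda)=\mathrm{Re}(\ell(\lambda)-\ell(0))$. Since $v^0=0$, each moment of
$e^{\pm\ell(0)}$ under $\widetilde E$ is bounded independently of the event. Fix
$0<s<2$. By \eqref{cond} and H\"older's inequality,
$\widetilde Ee^{sg(\lambda)}\le C$.

Let $w\ge0$ be bounded with $\widetilde Ew=1$. The function
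\[
\Phi(\lambda)=\widetilde E[w\log w]+\log C-s\widetilde E[wg(\lambda)]
\]
is harmonic on $\{|\lambda|<r\}$, and it is nonnegative by Jensen's inequality.
Harnack's inequality gives $\Phi(\lambda_0)\ge\frac{r-k}{r+k}\Phi(0)$. Since
$g(0)=0$, this means that
\[
q_0\widetilde E[wg(\lambda_0)]-\widetilde E[w\log w]\le\log C,\qquad
q_0=\frac{s(r+k)}{2k}.
\]
Take $w$ proportional to $\exp(q_0(g(\lambda_0)\wedge M))$ and let $M\to\infty$.
We obtain $\widetilde Ee^{q_0g(\lambda_0)}\le C$.

As $s\uparrow2$ and $r\uparrow1$, the exponent $q_0$ tends to $1+1/k$. By
H\"older's inequality, for each $q\in(2,1+1/k)$ we therefore have
$E_\tau|X^{\lambda_0}(\sigma)|^q\le C_q$, uniformly in $\tau$ and $\sigma$.
Taking for $\sigma$ a hitting time gives
\begin{equation}\label{tail}
\PP\Big(\sup_{[\tau,T]}|X^{\lambda_0}|>\beta\,\Big|\,\cF_\tau\Big)
\le C_q\beta^{-q},\qquad\beta>1 .
\end{equation}

\emph{Step 5: the inhomogeneous equation.} Let $2<p<q<1+1/k$ and $f\in\cH^p$.
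Put $u=\Theta^{-1}f\in\cH^2$ and $X=\cT u$. We must show that $u\in\cH^p$. Let
$F_t=(E_t\int_0^T|f|^2ds)^{1/2}$, $F^*=\sup_tF_t$ and $X^*=\sup_t|X(t)|$. By
Doob's inequality $F^*\in L^p$.

Let $\tau$ be any stopping time. Testing $\Theta u=f$ against $\cH^2_\tau$ shows
that, on $[\tau,T]$,
\begin{equation}\label{split}
(X,u)=X(\tau)(X^{\lambda_0},u^{\lambda_0})+(X',u'),
\end{equation}
where $u'=(\Theta^\tau)^{-1}(1_{(\tau,T]}f)$ and $X'=\cT u'$. By locality,
\[
E_\tau\Big[\sup|X'|^2+\int_\tau^T|u'|^2dt\Big]\le CF_\tau^2 .
\]
For $y>0$ take $\tau=\inf\{t:|X(t)|\ge y\}\wedge T$. The event $\{X^*\ge y\}$
belongs to $\cF_\tau$, and $|X(\tau)|=y$ on it. From \eqref{tail} and
\eqref{split} we get the good-$\lambda$ inequality
\[
\PP(X^*>(\beta+1)y,\ F^*\le\varepsilon y)
\le C(\beta^{-q}+\varepsilon^2)\PP(X^*\ge y).
\]
Since $p<q$, we can choose $\beta$ large and then $\varepsilon$ small so that
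$C(\beta^{-q}+\varepsilon^2)(\beta+1)^p\le1/2$. Integrating against $py^{p-1}dy$
over $(0,M)$ yields
\[
E(X^*\wedge M)^p\le\tfrac12E(X^*\wedge M)^p+CE(F^*)^p .
\]
Hence $X^*\in L^p$.

By \eqref{cond} and \eqref{split}, the increasing process $V_t=\int_0^t|u|^2ds$
satisfies $E_\tau[V_T-V_\tau]\le E_\tau\zeta$ for all $\tau$, where
$\zeta=C(X^*+F^*)^2$. The Garsia--Neveu lemma \cite[Chapter VI]{DM} states that,
for a continuous adapted increasing process starting at zero, this implies
$\|V_T\|_{L^\alpha}\le\alpha\|\zeta\|_{L^\alpha}$ for $\alpha\ge1$. With
$\alpha=p/2$ we obtain $u\in\cH^p$.

\emph{Step 6: equality.} Use the first game of Theorem \ref{th:sharp}, regarded
as a differential game as in Remark \ref{re:diff}. For
$(a,b,c,d)=(-k,k,-1,1)$ we have $\|\Theta-\cJ\|\le k$ and $\bar p=1+1/k$. For
$(a,b,c,d)=(0,\kappa-1,0,1)$ the operator $\cJ\Theta$ is self-adjoint and lies
between $I$ and $\kappa I$, and $\bar p=p_\kappa$.
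\end{proof}

\subsection{Further considerations: memory and nonlinear equations}

A scalar differential state restarts from its current value, which gave
\eqref{cond} and hence a logarithm. A Volterra state does not, and the
conclusion of Theorem \ref{th:scalar} fails for it.

\begin{theorem}\label{th:memory}
For every $p>2$ and $\varepsilon>0$ there is an integral game with $n=m_1=m_2=1$
and bounded coefficients, satisfying (H1) and (H2), with the following two
properties. On $\cH^2$ we have $\|\Theta-\cJ\|\le\varepsilon$. For some bounded
deterministic $\varphi$, the saddle point is not in $\cH^p$.
\end{theorem}

\begin{proof}
We use the memory to store two numbers. Let $T=2$ and $R=\cJ$, and let
$A_1,A_2,U_1,S$ vanish. Let $D=(D^1,D^2)$ be bounded, progressive and supported
in $[0,1)$. Let $\mathbf G=\mathrm{diag}(G^1,G^2)\ge0$ be bounded and
$\cF_1$-measurable, and let $x=(x^1,x^2)\in\RR^2$. We choose the remaining data
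as follows.
\begin{itemize}
\item For $t\le1$, the quantities $U_2(t,s)$, $Q(t)$ and $\varphi(t)$ vanish.
\item For $1<t<2$, $U_2(t,s)=(D^1(s),0)$, $Q(t)=G^1$ and $\varphi(t)=x^1$.
\item At the terminal time, $U_2(2,s)=(D^2(s),0)$, $G=G^2$ and $\varphi(2)=x^2$.
\end{itemize}
Then
\[
J(\varphi;u)=E\Big[\int_0^2(u_1^2-u_2^2)dt+\mathbf Gz\cdot z\Big],\qquad
z=x+\int_0^1Du_1dW .
\]
Thus (H2) holds. The saddle point is characterized by $u_2=0$ and
$u_1=-D\cdot Z$, where $\mathbf Gz=E[\mathbf Gz]+\int_0^1ZdW$.

Choose $0<\alpha\le\min(1/4,\varepsilon/17)$, and then $M\ge2$ with
$\alpha^2M^{p-2}\ge2$. Put
\[
q=\frac{\alpha^2}{M^2},\qquad r=\frac{qM}2,\qquad
x=\Big(1,\frac{1+\alpha}M\Big),\qquad \beta=M-\frac{1+\alpha}M .
\]
Let $\Pi$ interchange the two coordinates of $\RR^2$, and let $e=(1,0)$. Then
$x+(\alpha,\beta)=M\Pi x$. Define
\[
y=\frac1{\alpha(1-2r^2)-\beta r},\qquad g=\frac{2y(1-r^2)}{1-\alpha}.
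\]
Since $r\le1/64$ and $0<\beta r\le\alpha^2/2$, we have $0<g\le4/\alpha$.

Divide $[0,1)$ into consecutive intervals $I_0,I_0',I_1,I_1',\dots$. Let
$\epsilon_j$ be the sign of the increment of $W$ over $I_j$. Let
$\chi_j\in\{0,1\}$ be a function of the increment over $I_j'$, with
$\PP(\chi_j=1)=q$. Put
\[
B_j=\{\epsilon_i=\chi_i=1\mbox{ for all }i<j\},\qquad
B_j^-=B_j\cap\{\epsilon_j=-1\}.
\]
Then $\PP(B_j)=(q/2)^j$, and the events $B_j^-$ are disjoint. Set
$D=1_{B_j}\Pi^j(\alpha,\beta)$ on $I_j$ and $D=0$ on $I_j'$. On $B_j^-$ let
$\mathbf G$ be $g$ times the orthogonal projection onto $\Pi^je$. Outside these
events let $\mathbf G=0$.

We first bound $\Theta-\cJ$. Take $\varphi=0$ and any $u_1\in\cH^2$, and put
$\mu_i=\int_{I_i}u_1dW$. On $B_j^-$ we have
$z\cdot\Pi^je=\sum_{i\le j}\gamma_{j-i}\mu_i$, where $\gamma_l=\alpha$ for even
$l$ and $\gamma_l=\beta$ for odd $l$. The variables $\chi_i,\dots,\chi_{j-1}$
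are independent of $\mu_i$, so
$\|1_{B_j^-}\mu_i\|_2\le q^{(j-i)/2}\|\mu_i\|_2$. Young's convolution inequality
gives
\[
0\le E[\mathbf Gz\cdot z]
\le g\Big(\frac{\alpha+\beta\sqrt q}{1-q}\Big)^2\|u_1\|_2^2
\le17\alpha\|u_1\|_2^2,
\]
because $\beta\sqrt q\le\alpha$ and $q\le1/64$. Hence
$\|\Theta-\cJ\|\le\varepsilon$.

We now find the saddle point for the chosen $x$. Write
$\epsilon_j=\int_{I_j}h_jdW$, with $h_j$ progressive. Put $u_1=M^j1_{B_j}h_j$ on
$I_j$, and $u_1=0$ elsewhere. Then
$\|u_1\|_2^2=\sum_j(\alpha^2/2)^j<\infty$. On $B_j$ the process
$x+\int_0^\cdot Du_1dW$ equals $M^j\Pi^jx$ at the beginning of $I_j$. Therefore
\[
\mathbf Gz=g(1-\alpha)\sum_{j\ge0}1_{B_j^-}M^j\Pi^je .
\]
On $B_j$, the conditional expectation of this vector at the beginning of $I_j$
is
\[
\frac{g(1-\alpha)}2M^j\Pi^j\sum_{l\ge0}r^l\Pi^le=yM^j\Pi^j(1,r).
\]
On $B_j^-$, its value at the end of $I_j$ is $2y(1-r^2)M^j\Pi^je$. The increment
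over $I_j$ vanishes off $B_j$. On $B_j$ it is a mean-zero function of
$\epsilon_j$. It follows that $Z=yM^j1_{B_j}h_j\Pi^j(2r^2-1,r)$ on $I_j$. By the
definition of $y$, this gives $u_1=-D\cdot Z$. So $(u_1,0)$ is the saddle point.

Finally,
\[
E|z|^p\ge\frac{(1-\alpha)^p}2\sum_{j\ge0}
\Big(\frac{\alpha^2M^{p-2}}2\Big)^j=\infty .
\]
Since $D$ is bounded, $u_1\notin\cH^p$.
\end{proof}

We close with the consequence for nonlinear FBSDEs. Consider, in any finite
dimensions,
\begin{equation}\label{fbsde}
\left\{\begin{array}{ll}
dX=\mu(t,X,Y,Z)dt+\sigma(t,X,Y,Z)dW,& X(0)=x,\\
dY=-f(t,X,Y,Z)dt+ZdW,& Y(T)=g(X(T)).
\end{array}\right.
\end{equation}
Here $\mu,\sigma,f$ are progressive and $g$ is $\cF_T$-measurable. All four are
uniformly Lipschitz and bounded at the origin. Let $L_\sigma$ be the Lipschitz
constant of $\sigma$ in $Z$, and $L_g$ that of $g$.

\begin{proposition}\label{pr:fbsde}
Let $1<p<\infty$ and $(p^*-1)L_\sigma L_g<1$. Then, for $T$ small in terms of
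$p$ and the Lipschitz constants, \eqref{fbsde} has a unique solution with
$\sup|X|,\sup|Y|\in L^p$ and $Z\in\cH^p$. For every $p>2$ and $T>0$ there is a
scalar linear equation with $(p-1)L_\sigma L_g=1$ that has no such solution.
\end{proposition}

\begin{proof}
Let $T\le1$. Start from $\xi\in L^p(\cF_T)$ and a continuous adapted $X$ with
$\sup|X|\in L^p$. Solve the backward equation with terminal value $\xi$, and
then the forward equation with the resulting $(Y,Z)$. Call its solution $X'$,
and put $\xi'=g(X'(T))$. Solutions of \eqref{fbsde} correspond to fixed points
of $(\xi,X)\mapsto(\xi',X')$.

Let $\Delta$ denote the difference for two inputs. Put $\alpha=\|\Delta\xi\|_p$
and $\beta=\|\sup|\Delta X|\|_p$, and define $\alpha',\beta'$ likewise. The
standard $L^p$ estimates for Lipschitz BSDEs \cite{BDHPS} and SDEs give
\[
\|\sup|\Delta Y|\|_p+\|\Delta Z\|_p+\beta'\le C(\alpha+T\beta).
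\]
The variable $\Delta Y(0)+\int_0^T\Delta ZdW=\Delta\xi+\int_0^T\Delta f\,dt$
therefore has norm at most $\alpha+C\sqrt T(\alpha+\beta)$. The difference
$\Delta\sigma$ is the sum of a term bounded by $L_\sigma|\Delta Z|$ and a term
bounded by $C(|\Delta X'|+|\Delta Y|)$. Apply Proposition \ref{pr:burk} to the
first and the BDG inequality to the second. We obtain
\[
\alpha'\le(p^*-1)L_\sigma L_g\,\alpha+C\sqrt T(\alpha+\beta).
\]
So the map is a contraction for the norm $\alpha+\varepsilon\beta$, if first
$\varepsilon$ and then $T$ are chosen small.

For the last assertion, take system \eqref{beltrami} of the first game in
Theorem \ref{th:sharp}, with $(a,b,c,d)=(-k,k,-1,1)$ and $k=1/(p-1)$. It has
$L_\sigma=1$ and $L_g=k$, and its unique $L^2$ solution is not in $L^p$.
\end{proof}

\end{document}
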